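# Axiomatizing the Identifiability of Conditional Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing that some causal effects are identifiable, we can sometimes conclude that another one is, without looking at the causal graph. We determine all such inferences for conditional causal effects between sets of variables in semi-Markovian models. We give a sound and complete calculus of four rules, and a polynomial-time procedure that either confirms a proposed inference or builds a graph refuting it. This characterizes the collections of effects that can be the identifiable ones in a graph. The calculus uses an auxiliary relation. Without one, unconditional effects have a finite axiomatization and conditional effects have none. If every set must be a single variable, the problem becomes coNP-hard.

## 1 Introduction

This paper asks what can be said about the identifiability of a causal effect when all we know is that certain other effects are identifiable. The effects have the form $P_t(s|c)$, the distribution of a set $S$ given a set $C$ after an intervention on a set $T$. The causal graph may contain unobserved confounders and is not given.

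When the graph is given, identifiability is well understood. The procedure of [Tian and Pearl, 2003] for $P_t(s)$ is complete [Huang and Valtorta, 2006, Shpitser and Pearl, 2006a]. [Tian, 2004] extended it to $P_t(s|c)$ by tracking the unidentifiable factors that cancel in $P_t(s,c)/P_t(c)$. [Shpitser and Pearl, 2006b] gave a complete criterion for conditional effects, which [Kivva *et al.*, 2023] proved for positive distributions and extended to experimental data. Recent work follows an effect as the graph is clustered or refined [Nykänen *et al.*, 2026, Väänänen *et al.*, 2026].

A few facts require no graph. The analysis in [Tian, 2004] starts from two of them: $P_t(s|c)$ is identifiable if $P_t(s,c)$ is, and the converse holds when $P_t(c)$ is identifiable. The same paper refutes other plausible rules with a graph in which $P_x(y|w)$ is identifiable while $P_x(y,w)$, $P_x(w)$, and $P_x(y|w,b)$ are not. Which rules are valid? We know of no attempt to find them all.

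One might expect every valid rule to reflect the fact that some conditional distributions determine another, a subject studied in [Gelman and Speed, 1993]. This is not so. In every causal graph,

$$P_x(y|z_1,z_2),\ P_x(z_1|y),\ P_x(z_2|y)\ \text{ identifiable}\ \Longrightarrow\ P_x(y)\ \text{ identifiable}, \tag{1}$$

although the three distributions on the left do not determine the one on the right. Other rules connect different interventions:

$$P_x(z|y),\ P_{xz}(y)\ \text{ identifiable}\ \Longrightarrow\ P_x(y)\ \text{ identifiable}. \tag{2}$$

In this paper we find all the valid rules. The question is modeled on the axiomatic studies of conditional independence [Pearl and Paz, 1987, Studený, 1992, Geiger and Pearl, 1993] and of causal relevance [Galles and Pearl, 1997]. Those relations are properties of one model, whereas identifiability is a property of all the models sharing a graph.

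Section 2 formulates the problem, and Section 3 puts the known criterion for a given graph into the form we need. Section 4 presents the calculus and the decision procedure. Section 5 describes the possible patterns of identifiability, and Section 6 lists open questions.

## 2 Notation, Statements, and Problem Formulation

A *causal graph* $G$ over a set $V$ of observed variables has directed edges, which form no cycle, and bidirected edges. Each bidirected edge stands for an unobserved parent of its two endpoints. The unobserved variables $U$ are mutually independent, and all variables have finite domains of unspecified size. A semi-Markovian model with graph $G$ defines, for $v$ consistent with $t$,

$$P_t(v)=\sum_u P(u)\prod_{\{i|V_i\notin T\}}P(v_i|pa_i,u^i), \tag{3}$$

where $pa_i$ and $u^i$ are the values of the observed and unobserved parents of $V_i$. Taking $T=\emptyset$ gives the observed distribution $P(v)$. The effect $P_t(s|c)$ is *identifiable* in $G$ if any two models with graph $G$ and the same positive $P(v)$ agree on it.

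As in [Tian, 2004], the sets $Pa(B)$ and $An(B)$ of observed parents and ancestors both include $B$ itself. $G_B$ is the subgraph induced by $B$. The *c-components* of a graph are the connected components of its bidirected part. A path may consist of one vertex, and its endpoints count when we say that it *meets* or *avoids* a set.

The letters in rules such as (1) stand for arbitrary disjoint sets of variables, as in the graphoid axioms. To make this precise, fix a finite set $L$ of *labels*. A *labeled graph* is a causal graph in which each variable carries at most one label and each label is carried by at least one variable. A set of labels also denotes the set of variables that carry them.

**Definition 1 (Statements and Implication)** *A* statement *is an expression $\mathrm{Id}_T(S|C)$, where $T,S,C\subseteq L$ are disjoint and $S\ne\emptyset$. It* holds *in a labeled graph if $P_t(s|c)$ is identifiable there. The* pattern *of the graph is the set of statements that hold in it. A set $\Sigma$ of statements* implies *$\sigma$ if every pattern containing $\Sigma$ contains $\sigma$.*

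We write $\mathrm{Id}_T(S)$ when $C=\emptyset$. Statements with $T=\emptyset$ always hold and are called *trivial*. Our problem is to decide implication and to characterize the patterns.

## 3 Hedges and Identification in a Given Graph

This section reviews the results on which we rely. Let $G_D$ be a single c-component. A *hedge* for $D$ is a set $F\supsetneq D$ such that $G_F$ is a single c-component and $An(D)_{G_F}=F$.

**Lemma 1** *[Huang and Valtorta, 2006, Shpitser and Pearl, 2006a] Let $E=An(S)_{G_{V\setminus T}}$. Then $P_t(s)$ is identifiable if and only if no c-component of $G_E$ has a hedge.*

**Lemma 2** *[Shpitser and Pearl, 2006b; Kivva et al., 2023, Theorems 3 and 4] Let $W$ consist of those $Z\in C$ that are d-separated from $S$ by $T\cup(C\setminus\{Z\})$ once all edges into $T$ and all directed edges out of $Z$ are removed. Then $P_t(s|c)$ is identifiable if and only if $P_{t,w}(s,c\setminus w)$ is.*

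It is convenient to merge the two lemmas into one condition about paths. For disjoint $T,A\subseteq V$, let $E=An(A)_{G_{V\setminus T}}$, and let $D_1,\ldots,D_l$ be the c-components of $G_E$. Define $H(T,A)$ to be the undirected graph on $E$ in which two variables are adjacent when both lie in $Pa(D_i)\setminus T$ for some $i$. Every directed path in $G_E$ is a path in $H(T,A)$.

**Lemma 3** *Let $A=S\cup C$. Then $P_t(s|c)$ is unidentifiable if and only if, for some $D_i$ that has a hedge, $H(T,A)$ contains a path from $Pa(D_i)\setminus T$ to $S$ that avoids $C$.*

This is the condition under which the algorithm of [Tian, 2004] outputs FAIL.[^1]

[^1]: [Shpitser and Pearl, 2006b, Lemma 3] reports that this algorithm is unsound. The run traced there does not count a set among its own parents, whereas [Tian, 2004] does.

*Proof:* Let $K$ be the set of variables joined to $S$ by a path in $H=H(T,A)$ that avoids $C$. Let $R$ be the union of the $D_i$ with $Pa(D_i)\cap K\neq\emptyset$. Each $Pa(D_i)\setminus T$ is a clique of $H$, so

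$$R\setminus C=K,\qquad Pa(R)\subseteq K\cup C\cup T. \tag{4}$$

We first compute the set $W$ of Lemma 2. In the test for $Z\in C$, the variables in $T$ have no incoming edges and are conditioned on, so they can be deleted. Removing the directed edges out of $Z$ changes neither $E$ nor the $D_i$. By the moralization criterion for mixed graphs [Richardson, 2003, Theorem 1], the test is then ordinary separation of $Z$ from $S$ by $C\setminus\{Z\}$ in a graph that agrees with $H$ except at $Z$. The neighbors of $Z$ in that graph are the other members of $Pa(D_i)\setminus T$, where $Z\in D_i$. Separation therefore fails exactly when $Z\in R$, and $W=C\setminus R$.

By (4), $R$ contains its own ancestors in $G_{V\setminus(T\cup W)}$. Every child in $E$ of a variable in $K$ belongs to $R$. So a directed path in $G_E$ from a variable of $R$ to $A$ stays in $R$ up to and including its first variable in $A$. Hence $R$ is exactly the set of ancestors of $S\cup(C\setminus W)$ in $G_{V\setminus(T\cup W)}$. The c-components of $G_R$ are the $D_i\subseteq R$, and Lemmas 1 and 2 give the claim. □

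Two further facts about hedges will be used.

**Lemma 4** *Let $F$ be a hedge for $D$.*

*(i) If $D$ is a c-component of $G_E$, where $E=An(A)_{G_{V\setminus T}}$, then $F$ meets $T$.*

*(ii) If $D\subseteq D'$, $G_{D'}$ is a single c-component, and $F\not\subseteq D'$, then $F\cup D'$ is a hedge for $D'$.*

*Proof:* If $F$ avoided $T$, it would lie in $E$, and hence in the c-component $D$. This proves (i). In (ii), $F$ and $D'$ overlap, so their union is a single c-component. It is larger than $D'$, and each variable of $F$ has a directed path to $D'$ within $F$. □

## 4 Deriving Identifiability Statements

We begin with rule (1), whose proof suggests the general method. The rule does not come from probability calculus. Let $Z_1,\xi,\epsilon$ be independent bits that equal 1 with probabilities $1/2$, $\theta\in(0,1)$, and $1/3$. Put $Z_2=Z_1\oplus\xi$ and $Y=\xi\oplus\epsilon$. The distribution of $(Z_1,Z_2,Y)$ is positive, and none of $P(y|z_1,z_2)$, $P(z_1|y)$, $P(z_2|y)$ depends on $\theta$. Yet $P(Y=1)=(1+\theta)/3$.

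Now suppose that $P_x(y)$ is unidentifiable in some graph. Lemma 3 supplies a hedge and a path leading to $Y$. Adding $Z_1$ or $Z_2$ to the query enlarges the set of ancestors, so the path survives, and by Lemma 4 there is still a hedge at its start. Follow the path to its first variable labeled $Y$, $Z_1$, or $Z_2$. If the label is $Y$, then $P_x(y|z_1,z_2)$ is unidentifiable. If it is $Z_i$, then $P_x(z_i|y)$ is.

The argument has two steps. We check that the obstruction to the conclusion carries over to a premise, and we combine premises by asking which label a path meets first. In general these steps must alternate, because one premise may be needed to show that the obstruction carries over to another.

Fix a set $\Sigma$ of premises, a target $\sigma=\mathrm{Id}_T(S|C)$, and a label $X\in T$, called the *pivot*. The rules in Figure 1 derive auxiliary sentences $B\rhd W$, where $B,W\subseteq L$. Such a sentence is meant to say that $B$ intercepts every path from the obstruction to $W$.

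> **Rule 1 (Reflexivity).** Infer $B\rhd W$ whenever $W\subseteq B\cup T$.
>
> **Rule 2 (Weakening).** From $B\rhd W$ infer $B'\rhd W'$ whenever $B\subseteq B'$ and $W'\subseteq W\cup B'\cup T$.
>
> **Rule 3 (Combination).** From $B_1\rhd W_1$ and $B_2\rhd W_2$, where $B_1\cap W_1=B_2\cap W_2=\emptyset$, infer $(B_1\cup B_2)\setminus(W_1\cup W_2)\rhd W_1\cup W_2$.
>
> **Rule 4 (Use of a premise).** If $\mathrm{Id}_{T'}(S'|C')\in\Sigma$ and $X\in T'$, then from $S'\cup C'\rhd S\cup C\cup T'$ infer $C'\rhd S'$.

Figure 1: Rules for the target $\mathrm{Id}_T(S|C)$ and the pivot $X$

**Definition 2 (Derivability)** *$\mathrm{Id}_T(S|C)$ is* derivable *from $\Sigma$ if the rules yield $C\rhd S$ for each pivot $X\in T$.*

For example, consider (2), where the target is $\mathrm{Id}_X(Y)$. Rule 1 gives $\{Z,Y\}\rhd\{Y,X\}$, so the first premise gives $Y\rhd Z$. Rule 2 gives $Y\rhd\{Y,X,Z\}$, so the second premise gives $\emptyset\rhd Y$.

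**Lemma 5 (Soundness)** *If $\sigma$ is derivable from $\Sigma$, then $\Sigma$ implies $\sigma$.*

*Proof:* Suppose that $\Sigma$ holds and $\sigma$ fails in a labeled graph $G$. Let $A=S\cup C$ and $H=H(T,A)$. Lemma 3 gives a c-component $D$ with a hedge $F$, and a path in $H$ from $O=Pa(D)\setminus T$ to $S$ that avoids $C$. By Lemma 4(i), some variable of $F$ has a label $X\in T$. Take this label as the pivot.

Call $B\rhd W$ *true* if every path in $H$ from $O$ to $W$ meets $B$. Then $C\rhd S$ is false, so it suffices to show that the rules yield only true sentences.

Rules 1 and 2 are immediate, since $H$ contains no variable of $T$. For Rule 3, cut a path from $O$ to $W_1\cup W_2$ at its first variable in that set, which lies in $W_1$, say. The shortened path meets $B_1$. It does so before its end, since $B_1\cap W_1=\emptyset$, and therefore outside $W_1\cup W_2$.

For Rule 4, let $A'=S'\cup C'$ and $E'=An(A')_{G_{V\setminus T'}}$, and assume that $A'\rhd A\cup T'$ is true. Let $K$ be the smallest set that contains $O$ and contains all the $H$-neighbors of each of its members outside $A'$. Every member of $K\setminus A'$ is joined to $O$ by a path that avoids $A'$. Since $A'$ and $T'$ are disjoint, the assumption gives

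$$K\cap T'=\emptyset,\qquad K\cap A\subseteq A'. \tag{5}$$

From any variable of $K$, follow a directed path to $A$ in $G_{V\setminus T}$. This is a path in $H$, so it cannot leave $K$ before it has met $A'$. By (5) it does meet $A'$, and it avoids $T'$ until then. Therefore

$$K\subseteq E'. \tag{6}$$

In particular, $D\subseteq O$ lies in a c-component $D'$ of $G_{E'}$, and $O\subseteq Pa(D')\setminus T'$. The set $F$ meets $T'$, because $X\in T'$. So $D'$ has a hedge by Lemma 4(ii).

Suppose that $C'\rhd S'$ is false. Then $H$ has a path $\pi$ from $O$ to $S'$ whose only variable in $A'$ is its last. All its variables lie in $K$. Each edge of $\pi$ lies in a clique $Pa(D_i)\setminus T$ that contains a member of $K\setminus A'$, so the whole clique lies in $K$. By (6), $D_i$ is contained in a c-component of $G_{E'}$, and the edge belongs to $H(T',A')$. Thus $\pi$ is a path in $H(T',A')$ from $Pa(D')\setminus T'$ to $S'$ that avoids $C'$. By Lemma 3 the premise $\mathrm{Id}_{T'}(S'|C')$ fails, a contradiction. □

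To prove the converse we need counterexamples, and it turns out that one kind of graph is enough. A *word* is a finite sequence of labels, possibly with repetitions.

**Definition 3 (Comb)** *Let $X$ be a label and let $\alpha_1,\ldots,\alpha_p$ be nonempty words, $p\geq1$. The* comb *with pivot $X$ and these words is the following labeled graph. For each $j$ it has a directed chain of new variables, starting at a variable $N_j$, whose labels spell $\alpha_j$. It has a further variable $N_0$ labeled $X$, and the edges*

$$N_0\to N_1,\qquad N_1\leftrightarrow N_2\leftrightarrow\cdots\leftrightarrow N_p\leftrightarrow N_0 .$$

*Each unused label is placed on an isolated variable.*

**Lemma 6** *$\mathrm{Id}_T(S|C)$ fails in a comb with pivot $X$ if and only if*

*(a) $X\in T$;*

*(b) every word contains a label from $T\cup S\cup C$, and the first such label is not in $T$; and*

*(c) in at least one word, that label is in $S$.*

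*Proof:* Let $F$ be a hedge for a set $D$. As $G_F$ is a c-component with at least two variables, $F\subseteq\{N_0,\ldots,N_p\}$. Each variable of $F\setminus D$ has a child in $F$, so $F\setminus D=\{N_0\}$ and $N_1\in F$. The only bidirected path from $N_1$ to $N_0$ passes through all the $N_j$. Hence $D^*=\{N_1,\ldots,N_p\}$ is the only set that can have a hedge, and it has one.

Let $E=An(S\cup C)_{G_{V\setminus T}}$. Condition (b) says that $D^*\subseteq E$. Given (b), $D^*$ is a c-component of $G_E$ exactly when $N_0\notin E$, which is (a). In that case $H(T,S\cup C)$ consists of a clique on $Pa(D^*)\setminus T=D^*$ and edges along the chains. It has a path from $D^*$ to $S$ avoiding $C$ exactly when (c) holds. Now apply Lemma 3. □

Write $\Sigma=\{\mathrm{Id}_{T_i}(S_i|C_i): i=1,\ldots,k\}$ and $n=|L|$. The algorithm in Figure 2 maintains a set $J$ of premises to which Rule 4 has been applied. When no further premise can be used, it reads the words of a comb from the failed attempts.[^2]

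[^2]: Rule 3 is a form of the circuit axiom for antimatroids [Dietrich, 1987], and the function Word is the usual greedy construction for an antimatroid given by Horn rules [Yoshikawa *et al.*, 2017].

> **Algorithm 1 (Deciding implication)**
>
> INPUT: $\Sigma$ and $\sigma=\mathrm{Id}_T(S|C)$.
>
> OUTPUT: YES, or a comb in which $\Sigma$ holds and $\sigma$ fails.
>
> *Function* Word$(B,J)$: Start with the empty word. A label $Z\notin B\cup T$ that is not yet in the word may be appended if, for every $j\in J$ with $Z\in S_j$, the word already meets $C_j$. Append labels while possible, and return the word.
>
> Run the following for each $X\in T$. If no comb is produced, output YES.
>
> *Phase-1:* Set $J=\emptyset$. While there is an $i\notin J$ such that $X\in T_i$ and Word$(S_i\cup C_i,J)$ avoids $S\cup C\cup T_i$, add $i$ to $J$.
>
> *Phase-2:* Let $\alpha_0=$ Word$(C,J)$. If $\alpha_0$ avoids $S$, go to the next $X$.
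>
> *Phase-3:* For each $i\notin J$ with $X\in T_i$, let $\beta_i=$ Word$(S_i\cup C_i,J)$. Let $\alpha_i=\beta_i$ if $\beta_i$ meets $S\cup C$, and let $\alpha_i$ be $\beta_i$ followed by $\alpha_0$ otherwise. Stop and output the comb with pivot $X$ whose words are $\alpha_0$ and these $\alpha_i$.

Figure 2: An algorithm for deciding whether $\Sigma$ implies $\sigma$

Ties in Word are broken by a fixed order on $L$. Call a word *safe* if, for each $j\in J$, its first label from $S_j\cup C_j$ is in $C_j$ whenever it has one. Every output of Word$(B,J)$ is safe, and so is every concatenation of safe words.

**Lemma 7** *Suppose that the rules yield $C_j\rhd S_j$ for all $j\in J$. If Word$(B,J)$ avoids $W$, then they yield $B\rhd W$.*

*Proof:* Let $W^*$ be the set of labels that are neither in the word nor in $B\cup T$. A label $Z\in W^*$ could not be appended, so some $j\in J$ has $Z\in S_j$ and $C_j\subseteq B\cup T\cup W^*$. Rule 2 gives $C_j\rhd\{Z\}$, whose sides are disjoint. Start from $\emptyset\rhd T$ and combine these sentences one at a time by Rule 3, which keeps the sides disjoint. The result is $B^*\rhd T\cup W^*$ for some $B^*\subseteq B$. Since $W\subseteq W^*\cup B\cup T$, Rule 2 gives $B\rhd W$. □

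**Theorem 1 (Completeness)** *$\Sigma$ implies $\sigma$ if and only if $\sigma$ is derivable from $\Sigma$. Algorithm 1 decides this in time polynomial in $n$ and $k$. If the answer is negative, it outputs a comb with at most $2n(k+1)$ variables in which $\Sigma$ holds and $\sigma$ fails.*

*Proof:* By Lemma 7 and Rule 4, the rules yield $C_i\rhd S_i$ whenever $i$ is added to $J$. If $\alpha_0$ avoids $S$, Lemma 7 then gives $C\rhd S$. So if the output is YES, $\sigma$ is derivable, and it is implied by Lemma 5.

Suppose instead that a comb is output. Every word avoids $T$ and meets $S\cup C$, and $\alpha_0$ avoids $C$. By Lemma 6, $\sigma$ fails. We check that premise $i$ holds, again by Lemma 6.

- If $X\notin T_i$, condition (a) is violated.
- If $i\in J$, condition (c) is violated, because all the words are safe.
- Otherwise $\beta_i$ avoids $S_i\cup C_i$, and it meets $S\cup C\cup T_i$ because Phase-1 has ended. If it meets $S\cup C$, then $\alpha_i$ has no label from $S_i\cup C_i$. If not, a label from $T_i$ precedes all such labels in $\alpha_i$. In both cases condition (b) is violated.

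So $\sigma$ is not implied, and by Lemma 5 it is not derivable.

The algorithm makes $O(n(k+1)^2)$ calls to Word, each of which appends at most $n$ labels. The comb has at most $k$ chains of length at most $2n$, one chain of length less than $n$, the variable $N_0$, and at most $n$ isolated variables. □

All the variables of a comb are labeled. The valid rules are therefore the same whether or not graphs may contain unlabeled variables.

We illustrate the algorithm on a variant of (2). Do $\mathrm{Id}_X(Z)$ and $\mathrm{Id}_{\{X,Z\}}(Y)$ imply $\mathrm{Id}_X(Y)$? In Phase-1, Word$(\{Z\},\emptyset)=Y$ meets $S$, and Word$(\{Y\},\emptyset)=Z$ meets $T_2$, so $J$ stays empty. Phase-2 gives $\alpha_0=YZ$, and Phase-3 adds the words $Y$ and $ZYZ$. The implication is false. By Lemma 6 the two words $Y$ and $ZY$ already suffice, and they give the graph

$$X\to Y_1,\qquad Y_1\leftrightarrow Z\leftrightarrow X,\qquad Z\to Y_2,$$

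with $Y=\{Y_1,Y_2\}$.

## 5 Characterizing Identifiability Patterns

We now ask which collections of effects can be the identifiable ones. Counterexamples can be combined, in the manner of the Armstrong relations of [Fagin, 1982] and [Geiger and Pearl, 1993].

**Theorem 2 (Representation)** *There is a labeled graph in which $\Sigma$ holds and $\sigma_1,\ldots,\sigma_m$ all fail if and only if no $\sigma_j$ is derivable from $\Sigma$. When such a graph exists, one can be built in polynomial time. In particular, a set of statements is a pattern if and only if it contains every statement derivable from it.*

*Proof:* Necessity is Lemma 5. For sufficiency, take the disjoint union of the $m$ combs given by Theorem 1, or an edgeless graph if $m=0$. Each c-component, hedge, and path in Lemma 3 lies within one part of a disjoint union. So a statement holds in the union exactly when it holds in every part. For the last claim, let the $\sigma_j$ be all the statements outside $\Sigma$. □

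Two valid rules are

$$\mathrm{Id}_T(S|C)\ \Longrightarrow\ \mathrm{Id}_T(S'|C)\qquad(\emptyset\neq S'\subseteq S), \tag{7}$$

$$\mathrm{Id}_{T_1}(S|C),\ \mathrm{Id}_{T_2}(S|C)\ \Longrightarrow\ \mathrm{Id}_{T_1\cup T_2}(S|C). \tag{8}$$

The first is marginalization. For the second, each pivot lies in $T_1$ or $T_2$, and Rules 1 and 4 give $C\rhd S$. When $C=\emptyset$, rule (8) can also be read directly from the hedge criterion of [Shpitser and Pearl, 2006a]. Unconditional effects obey no other rules.

**Theorem 3** *A set $\Sigma$ of unconditional statements is the unconditional part of a pattern if and only if it contains the trivial ones and is closed under (7) and (8).*

*Proof:* Only sufficiency remains. Let $\mathrm{Id}_T(S)\notin\Sigma$. There is an $X\in T$ such that no member $\mathrm{Id}_{T_i}(S_i)$ of $\Sigma$ has $X\in T_i\subseteq T$ and $S\subseteq S_i$, since otherwise the closure conditions would put $\mathrm{Id}_T(S)$ in $\Sigma$.

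Run Algorithm 1 with this pivot. Word$(S_i,\emptyset)$ lists all labels outside $S_i\cup T$, so it avoids $S\cup T_i$ only if $S\subseteq S_i$ and $T_i\subseteq T$. Hence $J$ stays empty, $\alpha_0$ meets $S$, and $\mathrm{Id}_T(S)$ is not derivable. Apply Theorem 2. □

Conditioning changes the picture. The next proof adapts the cyclic construction that [Studený, 1992] used for conditional independence.

**Theorem 4** *For every $k$, some set of statements is closed under all valid implications with at most $k$ premises but is not a pattern. Hence no finite list of rules such as (1), (2), (7), and (8) is complete.*

*Proof:* Take $r>\max(k,2)$ and labels $X,Z_1,\ldots,Z_r$, with $Z_{r+1}=Z_1$. Let $\Sigma$ consist of the trivial statements and the cycle $\mathrm{Id}_X(Z_i|Z_{i+1})$, $i=1,\ldots,r$.

We first derive the target $\mathrm{Id}_X(Z_1)$. Rules 1 and 4 give $Z_2\rhd Z_1$. If we have $Z_i\rhd Z_1$, where $2\le i\le r$, then Rules 2 and 4 give $Z_{i+1}\rhd Z_i$. Rules 3 and 2 combine these two sentences into $Z_{i+1}\rhd Z_1$ when $i<r$, and into $\emptyset\rhd Z_1$ when $i=r$. So $\Sigma$ is not a pattern.

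Any $k$ members of $\Sigma$ omit a statement of the cycle, which by symmetry we take to be $\mathrm{Id}_X(Z_r|Z_1)$. Let $\sigma=\mathrm{Id}_T(S|C)\notin\Sigma$. In each case below, Lemma 6 shows that $\sigma$ fails in the stated comb while the other $r-1$ statements of the cycle hold.

- If $T$ contains a label other than $X$, use it as the pivot, with a one-letter word for each label in $S\cup C$.
- If $T=\{X\}$ and $S\cup C$ lies in no set $\{Z_i,Z_{i+1}\}$ with $i<r$, use the same words with pivot $X$.
- Otherwise, since $\sigma\notin\Sigma$, the label of largest index in $S\cup C$ is in $S$. Use pivot $X$ and the single word $Z_rZ_{r-1}\cdots Z_1$. □

The contrast also appears when we vary one argument of an effect at a time. The example in [Tian, 2004] shows that enlarging the conditioning set can destroy identifiability. In fact the dependence on that set obeys no restriction at all.

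**Corollary 1** *Let $L=M\cup\{X,Y\}$, where $X,Y\notin M$. As the labeled graph varies,*

*(i) $\{T\subseteq M:\mathrm{Id}_T(Y)\text{ holds}\}$ ranges over exactly the families that contain $\emptyset$ and are closed under union;*

*(ii) $\{\emptyset\ne S\subseteq M:\mathrm{Id}_X(S)\text{ holds}\}$ ranges over exactly the families of nonempty sets that are closed under taking nonempty subsets;*

*(iii) $\{C\subseteq M:\mathrm{Id}_X(Y|C)\text{ holds}\}$ ranges over all families of subsets of $M$.*

*Proof:* Parts (i) and (ii) follow from Theorem 3. For (iii), fix $C\subseteq M$ and let the word $\beta$ list $M\setminus C$. Consider $\mathrm{Id}_X(Y|C')$ in the comb with pivot $X$ and words $\beta Z$, for $Z\in C\cup\{Y\}$. If $C'\not\subseteq C$, condition (c) of Lemma 6 is violated. If $C'\subsetneq C$, condition (b) is violated. If $C'=C$, all three conditions are met. So the statement fails only for $C'=C$. Take the disjoint union of these combs over all $C$ outside the desired family, or an edgeless graph if there is no such $C$. □

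Finally, a comb may place one label on several variables. If we know that each label names a single variable, the rules above remain valid, but there are others. The next theorem shows that no polynomial-time procedure recognizes all of them unless P = NP.

**Theorem 5** *If each label must be carried by exactly one variable, deciding implication is coNP-hard. If in addition every variable must be labeled, it is coNP-complete.*

*Proof:* In the second case a counterexample has $n$ variables and can be checked in polynomial time by the algorithm of [Tian, 2004], which tests the condition of Lemma 3.

For hardness we use the NP-complete problem of set splitting [Garey and Johnson, 1979]: given $C_1,\ldots,C_m\subseteq M$, decide whether $M$ can be divided into two parts that both meet every $C_j$. Add labels $X,Y_1,Y_2$ to $M$. Take the target $\mathrm{Id}_X(Y_1,Y_2)$ and the premises

$$\mathrm{Id}_X(Y_1),\qquad \mathrm{Id}_X(Y_2),\qquad \mathrm{Id}_X(Y_1,Y_2|C_j)\quad(j=1,\ldots,m).$$

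Suppose that a splitting exists, and let the words $\beta_1,\beta_2$ list its parts. The comb with pivot $X$ and words $\beta_1Y_1$, $\beta_2Y_2$ uses each label once and has no unlabeled variable. By Lemma 6 the premises hold in it and the target fails.

Conversely, let $G$ be a counterexample, and take all ancestors in $G_{V\setminus\{X\}}$. By Lemmas 1 and 4(i), some c-component $D$ of $G_{An(\{Y_1,Y_2\})}$ has a hedge containing $X$. By Lemma 4(ii), whenever a set of ancestors includes $D$, its c-component containing $D$ has a hedge.

Since $\mathrm{Id}_X(Y_2)$ holds, some variable of $D$ is therefore not an ancestor of $Y_2$. It has a directed path to $Y_1$, and no variable on that path is an ancestor of $Y_2$. By Lemma 3, applied to the premise involving $C_j$, the path meets $C_j$. So each $C_j$ contains an ancestor of $Y_1$ that is not an ancestor of $Y_2$. By symmetry it also contains a variable that is not an ancestor of $Y_1$. Thus $M\cap An(Y_1)$ and its complement form a splitting. □

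## 6 Conclusion and Future Research

We have determined when the identifiability of some conditional causal effects forces that of another. Every valid inference between sets of variables follows from four rules, and every invalid one is refuted by a comb of polynomial size. Consequently, any list of claims that certain effects are identifiable and others are not can be checked for consistency in polynomial time, without a graph.

Several questions remain. Which rules hold when statements also specify the available experiments, as in [Kivva *et al.*, 2023]? An experiment can then disable a hedge, so a single pivot no longer records all that matters about it. Which rules hold for counterfactual and path-specific effects? And for which kinds of partial knowledge about the graph, such as a temporal order on the labels, can implication still be decided in polynomial time?
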